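# Larger Strong-Secrecy Regions for Cooperative Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the broadcast channel (BC) with one-sided decoder cooperation, a common message and two private messages, where the message of the cooperative receiver is confidential. We derive an inner bound under strong secrecy that contains the bound of Goldfeld, Kramer, Permuter and Cuff and is in general strictly larger. It is tight for every product of a semi-deterministic or physically degraded BC with a modulo-additive channel whose noise is partly observed by the cooperative receiver. For the scalar Gaussian BC in which that receiver is the stronger one, it gives the capacity region when the noises are fully correlated, and is within half a bit per message for every correlation. In both families, all multi-letter extensions of the earlier bound can miss capacity by an unbounded amount.

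We also show that the earlier bound fails without any cooperation. For every $k$ and every link rate, including zero, we construct a finite channel and determine its optimal confidential rate when the other private rate is maximal. This rate can be made arbitrarily large while the $k$-letter versions of both inner bounds give an arbitrarily small one.

## I. Introduction

A receiver that helps its neighbor risks exposing its own data. Goldfeld, Kramer, Permuter and Cuff [1] modeled this tension by a BC in which Receiver 1 sends a rate-limited message to Receiver 2, while the private message of Receiver 1 must remain hidden from Receiver 2. The model descends from the wiretap channel [2] and the BC with confidential messages [3]. The main theorem of [1] is an inner bound under strong secrecy, built on Marton coding [4]. It is tight for semi-deterministic (SD) and physically degraded (PD) channels.

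Two features limit that bound. The link carries only decoded messages, and the auxiliary random variables describe a single channel use. We show that each feature can cost an unbounded number of bits, and we obtain capacity results that lie beyond each.

The first limitation is addressed by compress-and-forward [5] and hash-and-forward [6] relaying. Ekrem and Ulukus [7] used compress-and-forward under weak secrecy, without a common message, and let the description depend on the relay's own codeword. Without secrecy, Farsani and Yu [8] combined such a description with decode-and-forward and Marton coding. They also solved the Gaussian BC with fully correlated noises, either for degraded message sets or for a link from the weaker receiver to the stronger one. Our Theorem 1 adopts the cooperation strategy of [7], [8], accounts for its leakage, and attains strong secrecy. Theorems 2 and 4 supply matching converses. The former extends the modulo-sum relay result of [9].

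The second limitation is present even when the link is absent. Huang, Liu and Liu [10] recently showed that Marton's region for the ordinary BC is not tight, through a computer-certified two-letter gain of order $10^{-6}$ nats. Erasure channels had earlier produced a two-letter gain for three receivers [11]. Salek and Smith [12] characterized the ordinary BC capacity region using stationary auxiliaries of unbounded size. These works do not treat secrecy or cooperation. Our Theorem 3 uses a linear code indexed by a hypercube. Its proof is analytic, its gain is an unbounded factor in the confidential rate, and the rate it attains is optimal.

Section II defines the problem, and Section III states a concatenation lemma. Section IV gives the inner bound and a class for which it is tight. Sections V and VI treat the hypercube example and the Gaussian BC. Proofs are in Section VII, and Section VIII concludes.

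## II. Notation and Problem Definition

Logarithms are binary, $[x]^+=\max\{x,0\}$, and integer rounding is ignored. Alphabets are finite, except for the Gaussian channel. We use letter typicality and the covering, packing, conditional typicality and Markov lemmas of [13, Chs. 2, 3 and 12].

Let $W=W_{Y_1,Y_2|X}$ be a memoryless BC. An $(n,R_{12},R_0,R_1,R_2)$ code maps independent uniform messages $M_j\in[1:2^{nR_j}]$, $j=0,1,2$, to $X^n$, possibly at random. Receiver 1 estimates $(M_0,M_1)$ from $Y_1^n$ and sends a function $M_{12}\in[1:2^{nR_{12}}]$ of $Y_1^n$. Receiver 2 estimates $(M_0,M_2)$ from $(M_{12},Y_2^n)$.

**Definition 1 (Secrecy-Capacity Region).** A rate tuple is achievable if, for every $\epsilon>0$, some code has error probability at most $\epsilon$ and $I(M_1;M_{12},Y_2^n)\le\epsilon$. The closure of the set of achievable tuples is $\mathcal C_{\mathsf S}(W)$.

Put $\Delta_0=I(U_1;Y_1|U_0)-I(U_1;U_2,Y_2|U_0)$. Let $\mathcal R_{\mathsf G}(W)$ be the closure of the union, over all $Q_{U_0,U_1,U_2,X}$, of the nonnegative tuples satisfying

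$$
\begin{aligned}
R_1&\le\Delta_0,\\
R_0+R_1&\le\Delta_0+I(U_0;Y_1),\\
R_0+R_2&\le I(U_0,U_2;Y_2)+R_{12},\\
R_0+R_1+R_2&\le\Delta_0+I(U_0;Y_1)+I(U_2;Y_2|U_0).
\end{aligned}\tag{1}
$$

By [1, Theorems 1–3], $\mathcal R_{\mathsf G}(W)\subseteq\mathcal C_{\mathsf S}(W)$. Equality holds if $W$ is SD ($Y_1$ is a function of $X$) or PD ($X-Y_1-Y_2$ is Markov). The $k$-letter extension is $\mathcal R_{\mathsf G}^{(k)}(W)=\frac1k\mathcal R_{\mathsf G}(W^k)$.

## III. A Concatenation Lemma for Strong Secrecy

The following lemma lets us design a reliable code first and remove its leakage afterwards. It combines the concatenation idea of [14] with the resolvability estimate of [15], [16].

**Lemma 1 (Removing Leakage).** Suppose that codes of length $n\to\infty$ and link rate $R_{12}$ carry messages $K_0,K_1,K_2$ of rates $r_0,r_1,r_2$ with vanishing error probability, and that

$$I(K_1;M_{12},Y_2^n|K_0,K_2)\le n\lambda+o(n).$$

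Then $(R_{12},r_0,[r_1-\lambda]^+,r_2)\in\mathcal C_{\mathsf S}$. The outputs may be continuous, and a power constraint met by every codeword is preserved.

## IV. Strong Secrecy-Capacity Bounds and Results

For a PMF $Q_{U_0,U_1,U_2,X}\,W_{Y_1,Y_2|X}\,Q_{\hat Y|U_0,U_1,Y_1}$, define

$$
\begin{aligned}
\Delta&=I(U_1;Y_1|U_0)-I(U_1;U_2,Y_2,\hat Y|U_0),\\
L&=I(\hat Y;U_1,Y_1|U_0,U_2,Y_2),\\
\Gamma&=\min\big\{I(U_2;Y_2,\hat Y|U_0),\ I(U_2;Y_2|U_0)+R_{12}-L\big\}.
\end{aligned}
$$

Call the PMF *admissible* if $\Delta>0$ or $U_1$ is constant. Let $\mathcal R(W)$ be the closure of the union, over admissible PMFs, of the nonnegative tuples satisfying

$$
\begin{aligned}
R_1&\le\Delta,\\
R_0+R_1&\le\Delta+I(U_0;Y_1),\\
R_0+R_2&\le I(U_0,U_2;Y_2)+R_{12}-L,\\
R_0+R_1+R_2&\le\Delta+I(U_0;Y_1)+\Gamma.
\end{aligned}\tag{2}
$$

Put $\mathcal R^{(k)}(W)=\frac1k\mathcal R(W^k)$.

**Theorem 1 (Inner Bound).** For every finite BC and every $k\ge1$,

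$$\mathcal R_{\mathsf G}^{(k)}\subseteq\mathcal R^{(k)}\subseteq\mathcal C_{\mathsf S}.$$

Moreover, $\mathcal C_{\mathsf S}$ is the closure of $\bigcup_k\mathcal R^{(k)}$.

The single-letter region $\mathcal R$ is tight on a class that strictly contains the SD and PD channels. Let $W'$ be a BC from $X'$ to $(Y_1',Y_2')$. Let $(T,Z)$ be an arbitrary pair, independent of the input and of the noise of $W'$, with $Z$ in a finite abelian group $\mathbb G$. Define $W$ by

$$X=(X',X''),\qquad Y_1=(Y_1',T),\qquad Y_2=(Y_2',X''+Z),\tag{3}$$

where $X''\in\mathbb G$.

**Theorem 2 (Secrecy-Capacity with Noise Observation).** Suppose that $\mathcal R_{\mathsf G}(W')=\mathcal C_{\mathsf S}(W')$, as holds when $W'$ is SD or PD. Then $\mathcal C_{\mathsf S}(W)=\mathcal R(W)$. Explicitly, this region is obtained from (1) for $W'$ by replacing $R_{12}$ with $R_{12}-I(T;\hat T)$ and adding

$$\varphi=\log|\mathbb G|-H(Z|\hat T)$$

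to the last two right-hand sides. One takes the closed union over $Q_{U_0,U_1,U_2,X'}$ and over Markov chains $\hat T-T-Z$ with $I(T;\hat T)\le R_{12}$.

**Remark 1 (Strict Improvement).** Let $T=Z$ be uniform. The bounds (1) depend only on the two marginal channels, so $\mathcal R_{\mathsf G}^{(k)}(W)=\mathcal R_{\mathsf G}^{(k)}(W')$. Its sum rate is at most $\log|\mathcal X'|$ for every $k$. In contrast, $\mathcal R(W)$ contains $R_2=\min\{R_{12},\log|\mathbb G|\}$, attained with $\hat T$ an erased version of $T$.

## V. Single-Letter Coding is Sub-Optimal Even Without Cooperation

Fix integers $m,d\ge1$, and put

$$q=2m+1,\qquad \theta=1/q,\qquad \rho=(m+1)\theta,\qquad c=md,\qquad b=2^{2m}c.$$

The channel $W_{m,d}$ has input $X=(A,B,C,D,E)$, whose components are binary vectors of lengths $b,b,c,3d,c$. Write $S=(A,B,C,D)$.

The output $Y_2$ equals $S$ with probability $\rho$ and is erased otherwise. The output $Y_1$ consists of a state $T$, a uniform binary $c\times c$ matrix $\Phi$, and

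$$
\begin{cases}
(D,A),&T=0\quad(\text{probability }m\theta),\\
(D,B),&T=1\quad(\text{probability }m\theta),\\
(D,A,B,E+\Phi C),&T=*\quad(\text{probability }\theta).
\end{cases}
$$

The erasure, $T$ and $\Phi$ are mutually independent and independent of the input. Define

$$R_1^\star=\theta c=\frac{md}{2m+1},\qquad R_2^\star=\max_{Q_X}I(X;Y_2)=\rho(2b+c+3d).$$

**Theorem 3 (Unbounded Loss at a Corner Point).** For $W_{m,d}$ and $0\le R_{12}\le R_1^\star$, the following hold.

1. The largest achievable $R_2$ is $R_2^\star+R_{12}$. At this rate and $R_0=0$, the largest achievable $R_1$ is exactly $R_1^\star$. It is attained in $\mathcal R^{(q)}$ with constant $\hat Y$.
2. For every $k$, each tuple in $\mathcal R^{(k)}$, and hence in $\mathcal R_{\mathsf G}^{(k)}$, satisfies
$$R_0+R_1+R_2\le R_2^\star+R_{12}+\frac{3kd+1}{2m}.$$

Take $m=d^2$ and let $d\to\infty$, with $k$ and $R_{12}$ fixed. The optimal confidential rate at the corner is at least $d/3$, whereas the one offered by either $k$-letter bound tends to zero. In particular, $\mathcal R_{\mathsf G}$ is not the capacity region at $R_{12}=0$, and no fixed $k$ suffices in Theorem 1.

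**Remark 2 (Source of the Gain).** At the corner, Receiver 2 must learn essentially all of $S^n$, so the confidential message travels in $E$. Receiver 1 can read $E$ only if it knows $C$, but it needs $C$ only when $T=*$. Our code lets it recover $C$ at those positions alone. The parity checks that make this possible are visible to Receiver 2 only when a whole block of $q$ letters is unerased, so they cost little. The alphabets are large, and the lost rate is small compared with $R_2^\star$.

## VI. Gaussian Broadcast Channels with Correlated Noises

Let $Y_j=g_jX+Z_j$ with $g_1>g_2>0$ and $\frac1n\sum_i\mathbb E X_i^2\le1$. The noises are jointly Gaussian, with unit variances and correlation $r\in[-1,1]$. Put

$$\gamma(s)=\tfrac12\log(1+s),\qquad s_j=g_j^2,\qquad \beta=g_1-rg_2,\qquad s_{12}=s_2+\frac{\beta^2}{1-r^2},$$

with $s_{12}=\infty$ when $|r|=1$. Let $\mathcal O$ be the union over $\alpha\in[0,1]$ of the nonnegative tuples satisfying

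$$
\begin{aligned}
R_1&\le\gamma(\alpha s_1)-\gamma(\alpha s_2),\\
R_0+R_1&\le\gamma(s_1)-\gamma(\alpha s_2),\\
R_0+R_2&\le\gamma(s_2)-\gamma(\alpha s_2)+R_{12},\\
R_0+R_1+R_2&\le\gamma(s_{12})-\gamma(\alpha s_2).
\end{aligned}\tag{4}
$$

**Theorem 4 (Gaussian Secrecy-Capacity).** For every $r$ we have $\mathcal C_{\mathsf S}\subseteq\mathcal O$, with equality if $|r|=1$. For every $r$ and every $(R_{12},R_0,R_1,R_2)\in\mathcal O$,

$$\big(R_{12},[R_0-\tfrac12]^+,[R_1-\tfrac12]^+,[R_2-\tfrac12]^+\big)\in\mathcal C_{\mathsf S}.$$

**Remark 3 (Comparison).** The example solved in [1] is the PD case $r=g_2/g_1$. For every $r$, the last bound in (1) is at most $I(U_0,U_1;Y_1)+I(U_2;Y_2|U_0,U_1)\le I(X;Y_1)$, by stochastic degradedness. Hence $\mathcal R_{\mathsf G}^{(k)}$ has sum rate at most $\gamma(s_1)$ for all $k$. When $|r|=1$, the sum capacity is at least $\gamma(s_2)+R_{12}$.

## VII. Proofs

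### A. Proof of Lemma 1

Fix a long code, use it $N$ times, and write $O=(M_{12},Y_2^n)$. Draw outer codewords $K_0^N(m_0)$, $K_1^N(m_1,w)$ and $K_2^N(m_2)$ with i.i.d. uniform symbols. The encoder chooses $w$ uniformly among $2^{NR_w}$ values, where $R_w=I(K_1;O|K_0,K_2)+2$.

By Fano's inequality, each inner estimate of $K_j$ has mutual information $nr_j-o(n)$ with $K_j$. Decoding the outer codes separately therefore supports the rates $nr_0-o(n)$, $nr_1-R_w-o(n)$ and $nr_2-o(n)$ per block. If $r_1\le\lambda$, we send no confidential message and are done.

Let $\imath$ be the sum, over the $N$ blocks, of $\log(dP_{O|K_0,K_1,K_2}/dP_{O|K_0,K_2})$, evaluated at the transmitted symbols and the observed $O$. The summands are i.i.d., have mean $R_w-2$, and are at most $nr_1$.

The leakage is at most the divergence between the law of $O^N$ given all three messages and $P^N_{O|K_0,K_2}$. Apply Jensen's inequality to the codewords whose $w$ was not chosen. The expected divergence is then at most

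$$\mathbb E\log\big(1+2^{\imath-NR_w}\big)\le\log(1+2^{-N})+(1+Nnr_1)\,\mathbb P\big(\imath>N(R_w-1)\big).$$

This vanishes as $N\to\infty$ by the Chernoff bound. Thus some outer codebook has both small error probability and small leakage. Letting $n\to\infty$ completes the proof. ∎

### B. Proof of Theorem 1

A constant $\hat Y$ turns (2) into (1). If $\Delta_0=0$, replacing $U_1$ by a constant leaves (1) unchanged and makes the PMF admissible. This proves the first inclusion. It suffices to prove the second for $k=1$, since it can then be applied to $W^k$.

**Message Splitting.** Fix an admissible PMF and a tuple satisfying (2). Split $M_2$ into $(M_{20},M_{22})$ with $R_{22}=\min\{R_2,[\Gamma]^+\}$. The public message $M_p=(M_0,M_{20})$ has rate $R_p=R_0+R_2-R_{22}$. After lowering the positive rates slightly, we have

$$
\begin{aligned}
R_1&<\Delta&&\text{unless $U_1$ is constant},\\
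R_p+R_1&<\Delta+I(U_0;Y_1)&&\text{unless }R_p=0,\\
R_{22}&<\Gamma&&\text{unless }R_{22}=0,\\
R_p+R_{22}&<I(U_0,U_2;Y_2)+R_{12}-L&&\text{unless }R_p=0.
\end{aligned}\tag{5}
$$

In each exceptional case, the corresponding error event below is empty. For small $\eta>0$, set

$$\lambda=I(U_1;Y_2,\hat Y|U_0,U_2),\qquad r_1=R_1+\lambda,$$
$$R'=I(U_1;U_2|U_0)+\eta,\qquad \hat R=I(\hat Y;U_1,Y_1|U_0)+\eta.$$

If $U_1$ is constant, take $r_1=R'=0$. We build a code for $K_0=M_0$, $K_2=M_2$ and a message $K_1$ of rate $r_1$. Below, $\delta$ denotes quantities that vanish with $\eta$ and the typicality parameters.

**Codebook.** Draw $\mathbf u_0(m_p)$ from $Q_{U_0}^n$. Given it, draw independently, from the respective conditional marginals,

- $\mathbf u_1(m_p,k_1,i)$ for $i\in[1:2^{nR'}]$;
- $\mathbf u_2(m_p,m_{22})$;
- $\hat{\mathbf y}(m_p,l)$ for $l\in[1:2^{n\hat R}]$.

Give each pair $(m_p,l)$ an independent uniform label in $[1:2^{nR_{12}}]$.

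**Encoding, Cooperation and Decoding.** The encoder picks the first index $i=J_1$ that makes $(\mathbf u_0,\mathbf u_1,\mathbf u_2)$ typical, and generates $X^n$ through $Q^n_{X|U_0,U_1,U_2}$. Receiver 1 decodes $(m_p,k_1,i)$ by typicality. It then finds the first $l$ that makes $(\mathbf u_0,\mathbf u_1,\mathbf y_1,\hat{\mathbf y})$ typical and sends the label of $(m_p,l)$. Failed searches default to index 1. Receiver 2 looks for the unique $(m_p,m_{22})$ such that $(\mathbf u_0,\mathbf u_2,\hat{\mathbf y}(m_p,l),\mathbf y_2)$ is typical for some $l$ with the received label.

**Error Analysis.** Let $J_2$ be the index $l$ computed from the true codewords. It equals the actual index unless Receiver 1 errs. By the covering, conditional typicality and Markov lemmas, the true codewords, $\hat{\mathbf y}(M_p,J_2)$ and both outputs are jointly typical with probability tending to one.

By the packing lemma, Receiver 1 succeeds if

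$$r_1+R'<I(U_1;Y_1|U_0)-\delta,\qquad R_p+r_1+R'<I(U_0,U_1;Y_1)-\delta.$$

This also covers an unchosen codeword in the transmitted bin. Indeed, deleting that codeword does not alter a successful encoding, and the output of the system without it is independent of it given $\mathbf u_0$.

At Receiver 2, a false candidate is of one of three kinds: a wrong $m_{22}$ with $l=J_2$; a wrong $m_{22}$ with $l\ne J_2$; or a wrong $m_p$. In the last two cases the label matches with probability $2^{-nR_{12}}$, independently of the codewords and outputs. Also, for each fixed $l$, the word $\hat{\mathbf y}(M_p,l)$ is independent of the $u_2$-codewords and of $Y_2^n$ given $\mathbf u_0$. Union bounds give the respective conditions

$$
\begin{aligned}
R_{22}&<I(U_2;Y_2,\hat Y|U_0)-\delta,\\
R_{22}+\hat R-R_{12}&<I(U_2;Y_2|U_0)+I(\hat Y;U_2,Y_2|U_0)-\delta,\\
R_p+R_{22}+\hat R-R_{12}&<I(U_0,U_2;Y_2)+I(\hat Y;U_2,Y_2|U_0)-\delta.
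\end{aligned}
$$

Since $\hat R-I(\hat Y;U_2,Y_2|U_0)=L+\eta$, all five conditions follow from (5).

**Security Analysis.** Let $\Xi$ consist of $K_0$, $K_2$ and the codebook. Outside an event of vanishing probability, $M_{12}$ is a function of $(\Xi,J_2)$. Up to $o(n)$, the leakage $I(K_1;M_{12},Y_2^n|\Xi)$ is therefore at most

$$I(K_1,J_1;Y_2^n|\Xi)+H(J_2|Y_2^n,\Xi)-H(J_2|K_1,J_1,Y_2^n,\Xi).\tag{6}$$

Given the selected codewords, the outputs are memoryless. Counting typical sequences thus bounds the first term by $n[I(U_1;Y_2|U_0,U_2)+\delta]$.

The expected number of indices $l$ for which $\hat{\mathbf y}(M_p,l)$ is typical with $(\mathbf u_0,\mathbf u_2,Y_2^n)$ is at most $2^{n(L+\delta)}$. With high probability $J_2$ is among them. By Jensen's inequality, the second term is at most $n(L+\delta)+o(n)$.

The last entropy in (6) is at least $I(J_2;Y_1^n|K_1,J_1,Y_2^n,\Xi)$. Memorylessness and counting bound this from below by

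$$n\big[H(Y_1|U_0,U_1,U_2,Y_2)-H(Y_1|U_0,U_1,U_2,Y_2,\hat Y)-\delta\big].$$

Now $L-I(\hat Y;Y_1|U_0,U_1,U_2,Y_2)=I(U_1;\hat Y|U_0,U_2,Y_2)$, so (6) is at most $n(\lambda+\delta)+o(n)$. By Markov's inequality, some codebooks have vanishing error probability and leakage at most $n(\lambda+\delta)+o(n)$, with a slightly larger $\delta$. Lemma 1 gives the second inclusion.

**Multi-Letter Converse.** Take a code as in Definition 1. Let $n\epsilon_1$ bound the sum of its leakage and both Fano terms, where $\epsilon_1\to0$ with $\epsilon$. Put $\tilde R_j=[R_j-\epsilon_1]^+$. For $W^n$, choose $U_j=M_j$ and $\hat Y=M_{12}$.

Then $\Delta\ge n(R_1-\epsilon_1)$ and $I(U_0;Y_1^n)\ge n\tilde R_0$. The PMF is admissible for small $\epsilon$, because either $R_1>0$ or $U_1$ is constant. Furthermore,

$$nR_{12}-L\ge I(M_{12};Y_1^n)-L=I(M_{12};M_0,M_2,Y_2^n).\tag{7}$$

Hence the third bound in (2) is at least $I(M_0,M_2;M_{12},Y_2^n)\ge n(\tilde R_0+\tilde R_2)$. Likewise, $\Gamma=I(M_2;M_{12},Y_2^n|M_0)\ge n\tilde R_2$. So $(R_{12},\tilde R_0,\tilde R_1,\tilde R_2)\in\mathcal R^{(n)}$. ∎

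### C. Proof of Theorem 2

**Achievability.** In (2), take $X''$ uniform and independent, replace $U_2$ by $(U_2,X'')$, and let $\hat Y=\hat T$. Then $\Delta=\Delta_0$, and the case $\Delta_0=0$ is handled as before. We have

$$L=I(T;\hat T)-I(Z;\hat T),\qquad I(X'';X''+Z)=\varphi-I(Z;\hat T),\qquad I(X'';X''+Z,\hat T)=\varphi.$$

Substitution gives the stated region.

**Converse.** Take a code for $W$, with $\tilde R_j$ as above. Let $\hat T_i=(M_{12},Y_1'^n,T^{i-1})$. For an independent uniform time index $J$, put $\hat T=(\hat T_J,J)$ and $(T,Z)=(T_J,Z_J)$. Then $\hat T-T-Z$ is Markov, and

$$nI(T;\hat T)=H(M_{12}|Y_1'^n),\qquad H(Z^n|M_{12},Y_1'^n)\ge nH(Z|\hat T).$$

The inequality holds because $Z^{i-1}$ is independent of $Z_i$ given $\hat T_i$. Consequently, $R'=\frac1nI(M_{12};Y_1'^n)$ satisfies $R'\le R_{12}-I(T;\hat T)$.

Given $(M_{12},Y_1'^n)$, the noise $Z^n$ is independent of the messages, $X^n$ and $Y_2'^n$. The second component of $Y_2^n$ thus adds at most $n\varphi$ to each mutual information at Receiver 2:

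$$n\tilde R_2\le I(M_2;M_{12},Y_2'^n|M_0)+n\varphi,$$
$$n(\tilde R_0+\tilde R_2)\le I(M_0,M_2;M_{12},Y_2'^n)+n\varphi.$$

View $M_{12}$ as a randomized function of $Y_1'^n$. Evaluate (2) for $W'^n$ with $U_j=M_j$ and $\hat Y=M_{12}$. Since $T^n$ is independent of the messages and $Y_1'^n$, the preceding bounds on $\Delta$ and $I(U_0;Y_1'^n)$ still hold. Relation (7) holds with $R'$ in place of $R_{12}$. With $\psi=\min\{\tilde R_2,\varphi\}$, Theorem 1 gives

$$(R'+\varphi-\psi,\ \tilde R_0,\ \tilde R_1,\ \tilde R_2-\psi)\in\mathcal R^{(n)}(W')\subseteq\mathcal C_{\mathsf S}(W')=\mathcal R_{\mathsf G}(W').$$

Inserting this tuple into (1) and letting $\epsilon\to0$ yields the stated region. ∎

### D. Proof of Theorem 3

We use $1-\rho=\rho-\theta=m\theta$ and $2\rho=1+\theta$. Call $T$, $\Phi$ and the erasure indicator the *states*, and write $h(\cdot|\cdot)$ for entropy conditioned also on all states. Each output reveals its own state. Hence, for an output $O$ and auxiliaries $V,V'$,

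$$I(V;O|V')=h(O|V')-h(O|V,V').$$

Define two virtual outputs. The output $G$ is $Y_1$ with $E+\Phi C$ deleted. The output $F$ is $Y_1$ with $E+\Phi C$ replaced by $C$.

**Lemma 2 (Entropy Comparisons).** Let $(V,X^k)$ be independent of the states, and put $\Theta=h(F^k|V)-h(G^k|V)$. Then

$$h(F^k|V)-k\theta\le h(Y_1^k|V)\le h(G^k|V)+k\theta c,\tag{8}$$
$$h(Y_2^k|V)-h(F^k|V)\le m\big[(k-1)\theta c+\Theta/k\big],\tag{9}$$
$$h(Y_2^k|V)\ge\rho H(S^k|V).\tag{10}$$

*Proof.* We start with a standard hashing estimate (cf. [17]). Let $(C,E)$ have any law, and let $(C',E')$ be an independent copy. If $C\ne C'$, then $E+\Phi C=E'+\Phi C'$ with probability $2^{-c}$ over $\Phi$. Two applications of Jensen's inequality give

$$H(E+\Phi C|\Phi)\ge-\mathbb E\log\big(P_C(C)+2^{-c}\big)\ge H(C)-1.$$

Applying this conditionally on $(A,B,D,V)$ proves the left side of (8) for $k=1$. The right side is immediate. Replacing one letter at a time, with the other outputs and states included in $V$, gives (8) for all $k$.

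For one letter, subadditivity gives

$$h(G|V)=m\theta\big[H(A,D|V)+H(B,D|V)\big]+\theta H(A,B,D|V)\ge\rho H(A,B,D|V).$$

Also $h(F|G,V)=\theta H(C|A,B,D,V)$ and $h(Y_2|V)=\rho H(S|V)$. Therefore

$$h(Y_2|V)-h(F|V)\le(\rho-\theta)H(C|A,B,D,V)=m\,h(F|G,V)\le m\theta c.\tag{11}$$

For $k$ letters, $G_j$ is a function of $F_j$, so the chain rule gives

$$\Theta\ge\sum_i h\big(F_i\,\big|\,G_i,(F_j)_{j\ne i},V\big).$$

Choose $i$ whose term is at most $\Theta/k$. Pass from $F^k$ to $Y_2^k$ one letter at a time, starting with letter $i$. By (11), the first step adds at most $m\Theta/k$ and each later step adds at most $m\theta c$. This proves (9).

Finally, any subset of $S^k$ has conditional entropy at least the sum of $H(S_i|S^{i-1},V)$ over its positions. Averaging over the erasures proves (10). ∎

**The $k$-Letter Bound.** Here all channel variables denote $k$-tuples. Let $a=k/(k+m)$. In (2), weight the first and third inequalities by $1-a$ and the fourth by $a$. Use $\Delta\le\Delta_0$ and $L\ge0$. With $\Sigma=R_0+R_1+R_2-R_{12}$, we obtain

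$$k\Sigma\le I(U_1;Y_1|U_0)-I(U_1;U_2,Y_2|U_0)+I(U_0,U_2;Y_2)+a\big[I(U_0;Y_1)-I(U_0;Y_2)\big].\tag{12}$$

Since $\rho>1/2$, inequality (10) implies $H(S|U_0,U_2,Y_2)\le h(Y_2|U_0,U_2)$. Hence

$$I(U_1;F|U_0)\le I(U_1;S|U_0)\le I(U_1;U_2,Y_2|U_0)+h(Y_2|U_0,U_2).$$

The second and third terms of (12) therefore sum to at most $h(Y_2)-I(U_1;F|U_0)$. Next, (8) with $V=(U_0,U_1)$ gives

$$I(U_1;Y_1|U_0)-I(U_1;F|U_0)\le h(Y_1|U_0)-h(F|U_0)+k\theta.$$

Substitution into (12) yields

$$
\begin{aligned}
k\Sigma\le{}&a\,h(Y_1)+(1-a)h(Y_2)+k\theta\\
&+(1-a)\big[h(Y_1|U_0)-h(F|U_0)\big]+a\big[h(Y_2|U_0)-h(F|U_0)\big].
\end{aligned}
$$

By Lemma 2 with $V=U_0$, the second line is at most

$$(1-a)(k\theta c-\Theta)+am\big[(k-1)\theta c+\Theta/k\big]=akm\theta c,$$

because $1-a=am/k$. Counting output bits gives $h(Y_2)\le kR_2^\star$ and

$$h(Y_1)\le k(3d+2\rho b+\theta c)=k\big[R_2^\star+m\theta(3d-c)\big].$$

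Thus $\Sigma\le R_2^\star+3aR_1^\star+\theta$. Since $a\le k/m$, $R_1^\star\le d/2$ and $\theta\le1/(2m)$, part 2 follows.

**The Hypercube Code.** Take $q$ channel uses with independent uniform inputs. Divide $(A_j,B_j)$ into blocks $x_{j,t}\in\mathbb F_2^c$, indexed by $t\in\{0,1\}^q$, so that

$$A_j=(x_{j,t}:t_j=0),\qquad B_j=(x_{j,t}:t_j=1).$$

Define

$$\xi_t=\sum_{j=1}^qx_{j,t},\qquad w_t=\xi_t+\sum_{j=1}^qt_jC_j,\qquad \Lambda=(w_t+w_{\mathbf 0})_{t\in\{0,1\}^q}.$$

Choose $U_0=(\Lambda,D^q)$, $U_1=E^q$, $U_2=S^q$ and a constant $\hat Y$. Then $I(U_1;U_2,Y_2^q|U_0)=0$ and $I(U_0,U_2;Y_2^q)=qR_2^\star$.

If Receiver 2 misses even one letter $j$, the blocks $x_{j,t}$ make $(w_t)_t$ uniform and independent of its output and of $D^q$. Since $H(\Lambda)\le2^qc$,

$$I(U_0;Y_2^q)\le3\rho dq+\rho^q2^qc=3\rho dq+(1+\theta)^qc.\tag{13}$$

Now fix the states of Receiver 1, and let $\mathcal J=\{j:T_j=*\}$. Receiver 1 knows $\xi_t$ on the face

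$$\mathcal F=\{t:\ t_j=T_j\text{ for all }j\notin\mathcal J\}.$$

For $j\in\mathcal J$, choose $t,t'\in\mathcal F$ that differ only in coordinate $j$. Then $C_j=(w_t+w_{t'})+\xi_t+\xi_{t'}$. So, given $\Lambda$, Receiver 1 recovers $C_j$ and hence $E_j$ for every $j\in\mathcal J$. As $\mathbb E|\mathcal J|=1$,

$$\Delta=I(U_1;Y_1^q|U_0)=c.$$

Consider the function $t\mapsto\xi_t$ on $\mathcal F$, modulo affine functions of $t$ with coefficients in $\mathbb F_2^c$. This equivalence class is determined by $Y_1^q$, and also by $\Lambda$. It is uniform, consists of $(2^{|\mathcal J|}-1-|\mathcal J|)c$ bits, and is independent of $D^q$. Since $\mathbb E\,2^{|\mathcal J|}=(1+\theta)^q$,

$$I(U_0;Y_1^q)\ge3dq+\big[(1+\theta)^q-2\big]c.\tag{14}$$

By (13) and (14), $I(U_0;Y_1^q)-I(U_0;Y_2^q)\ge3md-2c=c$. The four bounds in (2) for $W_{m,d}^q$, with link rate $qR_{12}$, are therefore at least

$$c,\qquad c,\qquad q(R_2^\star+R_{12}),\qquad qR_2^\star+2c.$$

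Because $qR_{12}\le qR_1^\star=c$, we conclude that $(R_{12},0,R_1^\star,R_2^\star+R_{12})\in\mathcal R^{(q)}$.

**Optimality.** For any reliable sequence of codes, put $M'=(M_0,M_2)$. Fano's inequality, (10) and (8) give

$$n(R_0+R_2)\le I(M';Y_2^n)+nR_{12}+o(n)\le n(R_2^\star+R_{12})-\rho H(S^n|M')+o(n),$$
$$nR_1\le h(Y_1^n|M')+o(n)\le H(S^n|M')+nR_1^\star+o(n).$$

Thus $R_0+R_2+\rho[R_1-R_1^\star]^+\le R_2^\star+R_{12}$, which proves part 1. ∎

### E. Proof of Theorem 4

**Converse.** Write $M=(M_0,M_1,M_2)$ and $M'=(M_0,M_2)$. Define $\alpha\in[0,1]$ by $I(X^n;Y_2^n|M')=n\gamma(\alpha s_2)$. Secrecy and Fano's inequality give $I(M_1;Y_2^n|M')=o(n)$.

Marginally, $Y_2/g_2$ is $Y_1/g_1$ plus independent Gaussian noise. Data processing and the conditional entropy power inequality, used as in [18], give

$$I(X^n;Y_1^n|M)\ge I(X^n;Y_2^n|M)\ge n\gamma(\alpha s_2)-o(n),\qquad I(X^n;Y_1^n|M')\le n\gamma(\alpha s_1).$$

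Up to $o(n)$, Fano's inequality also gives

$$
\begin{aligned}
nR_1&\le I(X^n;Y_1^n|M')-I(X^n;Y_1^n|M),\\
n(R_0+R_1)&\le I(X^n;Y_1^n)-I(X^n;Y_1^n|M),\\
n(R_0+R_2)&\le I(X^n;Y_2^n)-I(X^n;Y_2^n|M')+nR_{12},\\
n(R_0+R_1+R_2)&\le I(X^n;Y_1^n,Y_2^n)-I(X^n;Y_2^n|M).
\end{aligned}
$$

Gaussian inputs maximize the unconditional terms. Passing to a convergent subsequence of $\alpha$ proves (4).

The function $\gamma(\alpha s_1)-\gamma(\alpha s_2)$ increases in $\alpha$. Adding the first and third bounds of (4) thus also gives

$$R_0+R_1+R_2\le\gamma(s_1)-\gamma(\alpha s_2)+R_{12}.\tag{15}$$

**Achievability.** The Appendix justifies the use of Gaussian variables in (2). For $0\le p\le\alpha\le1$ and $\tau>0$, let $U_0,U_1,U_2,\hat Z$ be independent zero-mean Gaussians with variances $1-\alpha$, $\alpha-p$, $p$ and $\tau$. Set

$$X=U_0+U_1+U_2,\qquad \hat Y=Y_1-g_1U_0-\beta U_1+\hat Z.$$

Then

$$\hat Y-r(Y_2-g_2U_0)=\beta U_2+(Z_1-rZ_2)+\hat Z.\tag{16}$$

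The noise $Z_1-rZ_2$ is independent of $Z_2$. Hence $\hat Y$ reveals nothing about $U_1$ beyond $(U_0,U_2,Y_2)$. Direct evaluation gives

$$
\begin{aligned}
\Delta&=\gamma(\alpha s_1)-\gamma(ps_1)-\gamma((\alpha-p)s_2),& L&=\gamma\Big(\frac{1-r^2}{\tau}\Big),\\
I(U_0;Y_1)&=\gamma(s_1)-\gamma(\alpha s_1),& I(U_0,U_2;Y_2)&=\gamma(s_2)-\gamma((\alpha-p)s_2).
\end{aligned}
$$

With $v=ps_2/(1+(\alpha-p)s_2)$,

$$\Gamma=\min\Big\{\gamma\Big(v+\frac{p\beta^2}{1-r^2+\tau}\Big),\ \gamma(v)+R_{12}-L\Big\}.$$

Suppose that $|r|=1$. Then $L=0$ and $\beta>0$. Fix $\alpha>0$ and a small $p>0$, so that $\Delta>0$. For small $\tau$ we have $\Gamma\ge R_{12}$. Letting $p\to0$ recovers the first three bounds of (4), together with the redundant bound (15). The case $\alpha=0$ follows by closure.

Suppose now that $|r|<1$. Take $\tau=1-r^2$, so that $L=\frac12$, and fix a tuple in $\mathcal O$. With $s'=s_{12}-s_2$,

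$$\gamma(s_1)+\gamma\Big(\frac{s'}{2s_1}\Big)\ge\gamma\Big(s_1+\frac{s'}2\Big)\ge\gamma(s_{12})-\tfrac12.\tag{17}$$

There are four cases.

1. **$R_2<\frac12$.** Use $p=0$ and a constant $\hat Y$ instead. This achieves $(R_0,R_1,0)$.
2. **$R_1,R_2\ge\frac12$.** Here $\alpha s_1>1$, and we take $p=1/s_1$. Then $\Delta>0$, and the first three bounds in (2) are at most $\frac12$ below those in (4). By (17), the fourth is at least $\min\{\gamma(s_{12}),\gamma(s_1)+R_{12}\}-\gamma(\alpha s_2)-1$. In view of (15), this achieves $(R_0,R_1-\frac12,R_2-\frac12)$.
3. **$R_1<\frac12$ and $R_0,R_2\ge\frac12$.** Here $s_1\ge1$, and we code with $p=\alpha=1/s_1$. The last three bounds in (2) are at least $\gamma(s_1)-\frac12$, $\gamma(s_2)+R_{12}-\frac12$ and $\min\{\gamma(s_{12}),\gamma(s_1)+R_{12}\}-1$. This achieves $(R_0-\frac12,0,R_2-\frac12)$.
4. **$R_0,R_1<\frac12\le R_2$.** Code with $p=\alpha=1$. The last two bounds in (2) are at least $\min\{\gamma(s_{12}),\gamma(s_2)+R_{12}\}-\frac12$. This achieves $(0,0,R_2-\frac12)$. ∎

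## VIII. Summary and Concluding Remarks

Letting the cooperative receiver describe its output enlarges the inner bound of [1] under strong secrecy. The larger bound yields the capacity regions of the product channels in Theorem 2 and of the Gaussian BC in Theorem 4 with fully correlated noises. Coding across channel uses gives a separate gain, which persists without a link and can be an unbounded factor in the confidential rate at a corner point.

We have not bounded the auxiliary alphabets in (2), and the general characterization in Theorem 1 is multi-letter. Theorem 3 shows that no fixed number of letters makes it exact for all channels.

## Appendix: Discretization for Theorem 4

We quantize in four steps, each sufficiently fine given the preceding ones. We first track the two subtracted terms, $L$ and $I(U_1;U_2,Y_2,\hat Y|U_0)$.

1. Replace each nonconstant $U_j$ by a finite-valued, zero-mean quantization of strictly smaller variance. Identity (16) does not use Gaussianity of the $U_j$. So $L$ is unchanged, and the other term remains at most $\gamma((\alpha-p)s_2)$.
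2. Quantize $\hat Y$ by a finite partition into intervals. Neither term increases.
3. Quantize $Y_1$ to $[Y_1]$, and compute $\hat Y$ from $[Y_1]$. This changes the finite-valued $\hat Y$ with arbitrarily small probability. By Fano's inequality, both terms change arbitrarily little.
4. Quantize $Y_2$ to $[Y_2]$. All other variables are now finite, so both terms converge as the partition is refined.

The remaining terms have positive sign. Since the $U_j$ are independent, each can be written as an unconditional mutual information, which is lower semicontinuous under weak convergence. Thus the strict inequalities (5) survive, and Section VII-B gives codes for the quantized channel.

Revealing the unquantized $Y_2^n$ increases the leakage by at most

$$I\big(X^n,[Y_1]^n;Y_2^n\,\big|\,[Y_2]^n\big)\le n\max_{Q_X}I\big(X,[Y_1];Y_2\,\big|\,[Y_2]\big).$$

The maximum is over a fixed finite input alphabet. By Dini's theorem, it tends to zero along nested refinements in step 4.

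Finally, typical inputs satisfy the power constraint. Replacing the other inputs by zero changes the error probability by $o(1)$ and the leakage by $o(n)$. Lemma 1 now gives strong secrecy on the Gaussian channel.
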